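# An eigenvector proof of the synchronization criterion for networks of infinite-dimensional linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network of identical linear input-output relations whose scalar feedback loops are input-resilient and whose coupling matrix has the all-ones vector as an eigenvector. Xia and Scardovi showed that it synchronizes exactly when the loops closed with the remaining eigenvalues are stable. We prove this criterion using one eigenvector for each implication, with no normal form, change of coordinates or induction. We also give short proofs of input-resilience for three classes: semigroup systems with a compact time-one map and bounded input and output operators, second-order parabolic equations on smooth bounded domains, and ordinary differential equations with finitely many constant delays.

**Key words.** Synchronization, input-output relations, infinite-dimensional linear systems

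## 1. Introduction

Synchronization of identical linear systems can often be decided by studying one unit at a time. The basic example is the finite-dimensional network

$$
\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad u_j=\sum_{i=1}^n L_{ji}\,y_i,
$$

where the rows of $L$ sum to zero. Its states synchronize if and only if $A+\lambda BC$ is Hurwitz for every eigenvalue $\lambda$ of $L$, with one copy of zero omitted [11, Thm. 1]. Results of this kind are usually proved by triangularizing the coupling matrix. Fax and Murray [3] use the Schur form, and [11] uses the Jordan form.

For infinite-dimensional units, especially those coupled through a boundary, the network may have no convenient state-space model. Xia and Scardovi [12], who also survey the earlier work on such networks, describe each unit only by its admissible input-output pairs. Their main theorem [12, Thm. 3.7] extends the criterion to this setting. It assumes that the closed loops are *input-resilient*: each loop accepts every input and, if stable, turns smoothly vanishing inputs into smoothly vanishing outputs.

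Their proof is the only one we know at this level of generality, and it has two stages. The first is a stability result [12, Prop. 3.1]. It transports the network relation to Jordan coordinates, proves decay by induction along the Jordan chains, and extends a response of one loop along a chain to obtain the converse. The second stage makes another change of coordinates and identifies a projection of the network with a network of $n-1$ units.

We prove the synchronization criterion directly. For sufficiency, we observe that the linear combinations of outputs that always decay form an $L$-invariant subspace. If it missed a difference $y_i-y_j$, an eigenvector in a quotient would contradict input-resilience. For necessity, one formula turns a response of a closed loop into a response of the network. The only fact about matrices needed, beyond counting eigenvalues, is that a linear map on a nonzero finite-dimensional complex space has an eigenvector.

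The framework, and the use of input-resilience to pass decay through a closed loop, are due to [12]. Choosing an eigenvector modulo an invariant subspace is the device behind the Hautus controllability test [5].

Section 2 fixes the definitions, and Section 3 contains the whole proof of the criterion. The remaining sections are not needed for that proof. They verify input-resilience for the classes treated in [12]: semigroup systems (Section 4), parabolic equations (Section 5), and delay equations (Section 6). They use textbook results, stated where needed, and do not reproduce every equivalent stability condition listed in [12].

## 2. Notation and preliminaries

Vector spaces are complex. The time set $\mathbb T$ is $\mathbb R_{\ge0}$ or $\mathbb Z_{\ge0}$. A *signal* in a Fréchet space $X$ is a function $\mathbb T\to X$, required to be smooth in continuous time. It *vanishes* if it tends to zero as $t\to\infty$, and *vanishes smoothly* if all its time derivatives do so as well. In discrete time the two terms mean the same thing.

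We write $\mathbf 1=(1,\dots,1)^{\mathsf T}\in\mathbb C^n$. For a row vector $w$ and a signal $y=(y_1,\dots,y_n)$ in $X^n$, we put $wy=\sum_j w_jy_j$. The notation $f\lesssim g$ means that $f$ is at most a constant multiple of $g$.

### 2.1. Input-output relations

The definitions below are those of [12]. A *$(U,Y)$-relation* is a translation-invariant linear space $\mathcal P$ of pairs $(u,y)$, where $u$ and $y$ are signals in Fréchet spaces $U$ and $Y$. It is an *$X$-relation* when $U=Y=X$.

**Definition 2.1.** A relation $\mathcal P$ is

1. *well-defined* if every input signal $u$ occurs in some pair $(u,y)\in\mathcal P$;
2. *stable* if $y$ vanishes whenever $(0,y)\in\mathcal P$;
3. *VIVO* (vanishing-input-vanishing-output) if $y$ vanishes whenever $(u,y)\in\mathcal P$ and $u$ vanishes;
4. *smoothly VIVO* if $y$ vanishes smoothly whenever $(u,y)\in\mathcal P$ and $u$ vanishes smoothly;
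5. *input-resilient* if it is well-defined and its stability implies that it is smoothly VIVO.

For an $X$-relation $\mathcal P$ and $\lambda\in\mathbb C$, the closed loop with gain $\lambda$ is

$$
\mathcal P_\lambda=\operatorname{Close}(\mathcal P,\lambda)=\{(u,y)\mid (u+\lambda y,\,y)\in\mathcal P\}.
$$

The network $\operatorname{Close}(\mathcal P^{\oplus n},L)$ with coupling matrix $L\in\mathbb C^{n\times n}$ consists of the pairs $(u,y)$ of signals in $X^n$ such that $(u_j+(Ly)_j,\,y_j)\in\mathcal P$ for all $j$. Its outputs under zero input are called *free responses*.

**Definition 2.2.** The network *synchronizes* if every free response converges to the diagonal $\{(x,\dots,x)\mid x\in X\}$.

Equivalently, all differences $y_i-y_j$ vanish. Indeed, these differences are continuous linear maps that are zero on the diagonal, and they include the components of $y-(y_1,\dots,y_1)$.

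## 3. Stability and synchronization analysis

A signal $y$ is a free response when $((Ly)_j,y_j)\in\mathcal P$ for every $j$. Since $\mathcal P$ is a linear space, this is equivalent to

$$
(wLy,\;wy)\in\mathcal P\qquad\text{for every row vector } w. \tag{3.1}
$$

Taking for $w$ the rows of $L$ shows that *if $y$ is a free response, then so is $Ly$.*

**Theorem 3.1 (Synchronization criterion).** *Let $L\in\mathbb C^{n\times n}$ have eigenvalues $\lambda_1,\dots,\lambda_n$, listed with algebraic multiplicity, and suppose $L\mathbf 1=\lambda_1\mathbf 1$. Let $\mathcal P$ be an $X$-relation such that $\mathcal P_\lambda$ is input-resilient for every eigenvalue $\lambda$ of $L$. Then $\operatorname{Close}(\mathcal P^{\oplus n},L)$ synchronizes if and only if $\mathcal P_{\lambda_2},\dots,\mathcal P_{\lambda_n}$ are stable.*

*Proof.* The map induced by $L$ on $\mathbb C^n/\mathbb C\mathbf 1$ has eigenvalues $\lambda_2,\dots,\lambda_n$. So does its transpose, the map $w\mapsto wL$ on $H=\{w\mid w\mathbf 1=0\}$.

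*Sufficiency.* Let $W$ be the subspace of those $w\in H$ for which $wy$ vanishes smoothly for every free response $y$. It suffices to show that $W=H$. Since $L$ preserves free responses, $WL\subseteq W$. If $W\ne H$, the map induced on $H/W$ has an eigenvector. Thus $w(L-\lambda)\in W$ for some $w\in H\setminus W$ and some $\lambda\in\{\lambda_2,\dots,\lambda_n\}$. For any free response $y$, (3.1) reads

$$
\big(w(L-\lambda)y,\;wy\big)\in\mathcal P_\lambda .
$$

The input of this pair vanishes smoothly. As $\mathcal P_\lambda$ is stable and input-resilient, the output $wy$ also vanishes smoothly. Hence $w\in W$, a contradiction.

*Necessity.* Let $\lambda\in\{\lambda_2,\dots,\lambda_n\}$ and $(0,z)\in\mathcal P_\lambda$. An eigenvector in $\mathbb C^n/\mathbb C\mathbf 1$ gives $v\notin\mathbb C\mathbf 1$ and $c\in\mathbb C$ with $Lv=\lambda v+c\mathbf 1$. Since $\mathcal P_{\lambda_1}$ is well-defined, it contains a pair $(cz,r)$. Put $y_j=v_jz+r$. Then

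$$
\big((Ly)_j,\;y_j\big)=v_j\,(\lambda z,\;z)+(cz+\lambda_1r,\;r)\in\mathcal P,
$$

so $y$ is a free response. By synchronization, $y_i-y_j=(v_i-v_j)z$ vanishes for all $i,j$. The entries of $v$ are not all equal, so $z$ vanishes. ∎

Theorem 3.1 contains [12, Thm. 3.7], which assumes input-resilience for all $\lambda\in\mathbb C$. The stability criterion [12, Thm. 3.5] is not an intermediate step here, but it follows by the same argument.

**Corollary 3.2 (Stability criterion).** *Let $L\in\mathbb C^{n\times n}$, and let $\mathcal P_\lambda$ be input-resilient for every eigenvalue $\lambda$ of $L$. Then $\operatorname{Close}(\mathcal P^{\oplus n},L)$ is stable if and only if all these $\mathcal P_\lambda$ are stable.*

*Proof.* For sufficiency, repeat the argument above with $H$ the space of all row vectors. For necessity, take $v\neq0$ with $Lv=\lambda v$. If $(0,z)\in\mathcal P_\lambda$, then $y_j=v_jz$ is a free response, so $z$ vanishes. ∎

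*Remark 3.3.* Well-definedness is used only once, to find $r$. It is unnecessary when $\lambda\ne\lambda_1$, since $v$ can then be an eigenvector of $L$ itself, with $c=0$ and $r=0$. Time invariance is never used.

## 4. Relations defined by semigroups

Let $\Phi$ be a strongly continuous semigroup on a Banach space $Z$, indexed by $\mathbb T$. Let $B:U\to Z$, $C:Z\to Y$ and $D:U\to Y$ be continuous linear maps. We study the relation $\mathcal P$ formed by the pairs $(u,y)$ for which some signal $x$ satisfies

$$
x(t)=\Phi(t)x(0)+\int_{(0,t]}\Phi(t-s)Bu(s)\,ds,\qquad y=Cx+Du. \tag{4.1}
$$

In discrete time the integral is a sum. In continuous time, the smooth solutions of the first equation are the smooth classical solutions of $\dot x=Ax+Bu$, where $A$ generates $\Phi$ [9, Sect. 4.2].

We need two standard facts.

- *Borel's lemma.* A smooth function from $\mathbb R_{\ge0}$ to a Banach space has a smooth extension to $\mathbb R$ that is zero for $t\le-1$. The proof of [6, Thm. 1.2.6] applies unchanged to Banach-valued functions.
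- *Riesz–Schauder theory* [1, Ch. VII]. Suppose $\Phi(1)$ is compact. Its generalized eigenvectors for eigenvalues of modulus at least $1$ span a finite-dimensional space $E$. The spectral projection $\Pi$ onto $E$ commutes with every $\Phi(t)$, and $\Phi(1)(I-\Pi)$ has spectral radius less than $1$.

Splitting off $E$ is a classical method in infinite-dimensional control [10]. Here it replaces the analysis of quotient operators in the proof of [12, Thm. 4.9].

**Theorem 4.1.** *If $\Phi(1)$ is compact, then $\mathcal P$ is well-defined and the following are equivalent:*

(a) *$\mathcal P$ is stable.*

(b) *$C\Pi=0$.*

(c) *$\mathcal P$ is VIVO.*

(d) *$\mathcal P$ is smoothly VIVO.*

*Proof.* Well-definedness is immediate in discrete time. In continuous time, extend $Bu$ to a function $f$ by Borel's lemma. Then $x(t)=\int_0^\infty\Phi(s)f(t-s)\,ds$ is smooth, by differentiation under the integral, and solves (4.1).

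(a) ⇒ (b). The subspace $E_0=\{z\in E\mid C\Phi(t)z=0\text{ for all }t\}$ is invariant under $\Phi(1)$. If $E_0\ne E$, an eigenvector in $E/E_0$ gives $z\in E\setminus E_0$ and $|\zeta|\ge1$ with $\Phi(1)z-\zeta z\in E_0$. The orbit $\Phi(t)z$ is smooth because $E$ is finite-dimensional and invariant. Hence $y(t)=C\Phi(t)z$ is an output under zero input. It is nonzero and satisfies $y(t+1)=\zeta y(t)$, so it does not vanish. Stability therefore forces $E_0=E$, which gives $C\Pi=0$.

(b) ⇒ (c). By the spectral radius formula and local boundedness of $\Phi$, the norm $\|\Phi(t)(I-\Pi)\|$ decays exponentially. Applying $I-\Pi$ to (4.1) shows that $(I-\Pi)x$ vanishes when $u$ does. Then $y=C(I-\Pi)x+Du$ vanishes too.

(c) ⇒ (d). In continuous time, difference quotients of a solution of (4.1) are again solutions. Passing to the limit shows that $(\dot u,\dot y)\in\mathcal P$ whenever $(u,y)\in\mathcal P$. Now apply (c) to every derivative.

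(d) ⇒ (a). Take $u=0$. ∎

To apply Theorem 3.1, one needs this result for the closed loops. Suppose that time is continuous, $U=Y$, $D=0$, and $\Phi(t)$ is compact for all $t>0$. Then $A+\lambda BC$ also generates a compact semigroup [9, Sect. 3.1], so every $\mathcal P_\lambda$ is input-resilient. This covers sectorial generators with compact resolvent [9, Sect. 2.3].

## 5. Second-order parabolic equations

We treat Dirichlet conditions, Neumann conditions and Neumann boundary inputs together, by considering

$$
\partial_tx=\operatorname{div}(a\nabla x)+Rx+Bu\quad\text{in }\Omega,\qquad \Gamma x=Kx+Mu\quad\text{on }\partial\Omega. \tag{5.1}
$$

An operator on $C^\infty(\Omega)$ has *order $m$* if it extends boundedly from $H^{k+m}(\Omega)$ to $H^k$ of the target domain for every integer $k\ge0$.

**Assumption 5.1.** The set $\Omega\subset\mathbb R^d$ is a compact smooth $d$-dimensional submanifold with boundary, and $a\in C^\infty(\Omega,\mathbb C^{d\times d})$ is uniformly positive-definite. The operators $R,B:C^\infty(\Omega)\to C^\infty(\Omega)$ have orders $1$ and $0$, respectively. One of the following holds:

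- (Neumann) $\Gamma f=\hat n\cdot a\nabla f$, with $\hat n$ the outward unit normal, and $K,M:C^\infty(\Omega)\to C^\infty(\partial\Omega)$ have order $1$.
- (Dirichlet) $\Gamma f=f|_{\partial\Omega}$ and $K=M=0$.

Put $\sigma=1/2$ in the first case and $\sigma=3/2$ in the second. By classical elliptic theory [8, Ch. 4], the map $f\mapsto(f-\operatorname{div}(a\nabla f),\Gamma f)$ is an isomorphism

$$
H^{k+2}(\Omega)\longrightarrow H^k(\Omega)\times H^{k+\sigma}(\partial\Omega)\qquad\text{for every integer }k\ge0. \tag{5.2}
$$

Define $Af=\operatorname{div}(a\nabla f)+Rf$ on $\operatorname{Dom}A=\{f\in H^2(\Omega)\mid\Gamma f=Kf\}$.

**Lemma 5.2.** *Under Assumption 5.1, for large $\mu>0$ the map*

$$
Tf=\big(\mu f-\operatorname{div}(a\nabla f)-Rf,\;\Gamma f-Kf\big)
$$

*is an isomorphism between the spaces in (5.2), for every $k$. Moreover, $A$ generates a semigroup on $L^2(\Omega)$ with $e^A$ compact.*

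*Proof.* For $f\in\operatorname{Dom}A$, Green's formula gives

$$
\langle(\mu-A)f,f\rangle=\mu\|f\|_{L^2}^2+\int_\Omega a\nabla f\cdot\nabla\bar f-\int_\Omega(Rf)\bar f-\int_{\partial\Omega}(Kf)\bar f .
$$

By the trace inequality $\|f\|_{L^2(\partial\Omega)}^2\lesssim\|f\|_{H^1}\|f\|_{L^2}$ and Young's inequality, the last two terms are bounded in modulus by $\delta\|f\|_{H^1}^2+C_\delta\|f\|_{L^2}^2$ for any $\delta>0$. Hence, for large $\mu$,

$$
|\langle(\mu-A)f,f\rangle|\lesssim\|f\|_{H^1}^2\lesssim\operatorname{Re}\langle(\mu-A)f,f\rangle. \tag{5.3}
$$

In particular, $T$ is injective. It differs from the isomorphism (5.2) by $f\mapsto((\mu-1)f-Rf,\,-Kf)$. This map is bounded into $H^{k+1}(\Omega)\times H^{k+1}(\partial\Omega)$, and its second component is zero in the Dirichlet case. By Rellich's theorem it is compact between the spaces in (5.2). The Fredholm alternative shows that $T$ is an isomorphism.

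Thus $\mu-A$ has a bounded inverse on $L^2$, and by (5.3) its numerical range lies in a sector about the positive axis of half-angle less than $\pi/2$. Such an operator is m-sectorial, so $A$ generates an analytic semigroup [7, Sect. V.3.10 and Thm. IX.1.24]. Consequently $e^A$ maps $L^2$ boundedly into $H^2$, and is compact on $L^2$. ∎

As in [12], we remove the boundary input by lifting it into the domain, a method going back to [2].

**Theorem 5.3.** *Under Assumption 5.1, the $C^\infty(\Omega)$-relation $\mathcal P$ defined by (5.1), with input $u$ and output $x$, is well-defined, and the following are equivalent:*

(a) *$\mathcal P$ is stable in $L^2$.*

(b) *$\mathcal P$ is smoothly VIVO in $H^k$ for every integer $k\ge2$.*

(c) *$\mathcal P$ is smoothly VIVO in $C^\infty(\Omega)$.*

*Moreover, every $\mathcal P_\lambda$ is input-resilient in $C^\infty(\Omega)$.*

*Proof.* The map $Ju=T^{-1}(0,Mu)$ is bounded on $H^k(\Omega)$ for every $k\ge2$. Substituting $z=x-Ju$ turns (5.1) into

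$$
\dot z=Az+g,\qquad g=Bu+\mu Ju-J\dot u .
$$

Let $\mathcal Q$ be the $L^2$-relation defined by $\dot z=Az+g$, with input $g$ and output $z$. Theorem 4.1 applies to $\mathcal Q$, and each pair $(g,z)\in\mathcal Q$ satisfies

$$
z=T^{-1}(\mu z-\dot z+g,\;0). \tag{5.4}
$$

Therefore, if $z$ and $g$ are signals in $H^j$, then $z$ is a signal in $H^{j+2}$. If both vanish smoothly in $H^j$, then $z$ vanishes smoothly in $H^{j+2}$.

Let $u$ be a signal in $C^\infty(\Omega)$. Iterating (5.4) and using the Sobolev embedding, we find that $(u,x)\in\mathcal P$ if and only if $(g,x-Ju)\in\mathcal Q$. Hence $\mathcal P$ is well-defined, and $\mathcal P$ and $\mathcal Q$ have the same outputs under zero input.

Assume (a). Then $\mathcal Q$ is stable, hence smoothly VIVO. If $u$ vanishes smoothly in $H^k$, where $k\ge2$, then so do $Ju$ and $g$. Thus $z$ vanishes smoothly in $L^2$, and then in $H^k$ by iterating (5.4). This proves (b). The Sobolev embedding gives (b) ⇒ (c), and (c) ⇒ (a) is immediate.

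Finally, $\mathcal P_\lambda$ has the form (5.1) with $R+\lambda B$ and $K+\lambda M$ in place of $R$ and $K$. Stability in $C^\infty(\Omega)$ implies stability in $L^2$, so $\mathcal P_\lambda$ is input-resilient. ∎

## 6. Delay differential equations

Let $U$ and $X$ be finite-dimensional, let $A_j:X\to X$ and $B_j:U\to X$ be linear, and let $0=t_0<\dots<t_m=h$. The case $m=0$ is covered by Section 4, so assume $h>0$. Let $\mathcal P$ consist of the pairs of signals $(u,x)$ satisfying

$$
\dot x(t)=\sum_{j=0}^m\big(A_jx(t-t_j)+B_ju(t-t_j)\big)\qquad\text{for }t\ge h. \tag{6.1}
$$

Following [12], we sample the solution on intervals of length $h$. For compactness, the classical Arzelà–Ascoli argument [4] replaces the integral kernels used there.

**Theorem 6.1.** *The relation $\mathcal P$ is well-defined. If it is stable, then it is VIVO and smoothly VIVO. When $U=X$, every $\mathcal P_\lambda$ is input-resilient.*

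*Proof.* Extend an input $u$ by Borel's lemma, and solve the equation on all of $\mathbb R$ by the method of steps, with $x=0$ for $t\le-1$. The equation shows that $x\in C^k(\mathbb R)$ implies $x\in C^{k+1}(\mathbb R)$. Thus $x$ is smooth and $\mathcal P$ is well-defined.

Given a continuous input, any continuous function on $[0,h]$ has a unique continuous extension $x$ solving (6.1) for $t>h$. By Grönwall's inequality,

$$
\sup_{(h,2h]}\big(|x|+|\dot x|\big)\lesssim\sup_{[0,h]}|x|+\sup_{[0,2h]}|u|. \tag{6.2}
$$

Let $G$ be the operator on $C([0,h],X)$ that sends $x|_{[0,h]}$ to $x(h+\cdot)|_{[0,h]}$ under zero input. It is compact by (6.2) and the Arzelà–Ascoli theorem.

Assume that $\mathcal P$ is stable. An eigenvalue $\zeta$ of $G$ with $|\zeta|\ge1$ would give a nonzero continuous solution with $u=0$ and $x(t+h)=\zeta x(t)$. The equation makes $x$ of class $C^k$ on $(kh,\infty)$ for every $k$, and this identity then makes it smooth on $\mathbb R_{\ge0}$. So $(0,x)\in\mathcal P$ although $x$ does not vanish, a contradiction. Hence $G$ has spectral radius less than $1$.

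For $(u,x)\in\mathcal P$, the segments $x_k=x(kh+\cdot)|_{[0,h]}$ satisfy

$$
x_{k+1}=Gx_k+e_k,\qquad \|e_k\|\lesssim\sup_{[kh,(k+2)h]}|u|,
$$

by linearity and (6.2). If $u$ vanishes, then $e_k\to0$, and so $x_k\to0$. Thus $\mathcal P$ is VIVO. Differentiating (6.1) shows that it is smoothly VIVO.

When $U=X$, the closed loop $\mathcal P_\lambda$ has the form (6.1) with $A_j+\lambda B_j$ in place of $A_j$. ∎

## 7. Conclusion

For input-resilient closed loops, the synchronization criterion of Xia and Scardovi follows from linearity and two eigenvectors. A row eigenvector, taken modulo the combinations of outputs that always decay, proves sufficiency. A column eigenvector, taken modulo the diagonal, proves necessity. For the three classes considered here, input-resilience follows from the spectral theory of a single compact operator, together with elliptic regularity in the parabolic case.
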